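# Detecting a common changepoint among many local changes: minimax rates and a sign-based procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multivariate series contain local changes, which affect a few variates each, alongside common changes, which affect many variates at once. We ask how large a common change must be before it can be distinguished from a background of local changes of arbitrary size. For a change in mean in Gaussian data, we determine the answer up to absolute constants as a function of the dimension, the sparsity, the frequency of local changes and the level of the test. Suppose that $d$ variates contain of order $d$ local changes. The energy needed to detect a dense common change rises from the classical $d^{1/2}$ to $d^{2/3}$ if each variate can change once, and to $d^{3/4}$ if each can change twice. Allowing more changes per variate costs nothing further. The boundary between the sparse and dense regimes moves in the same way. Tests that aggregate the CUSUM statistics of a window monotonically need energy of order $d$. The optimal tests instead compare the signs of contrasts at two scales. A simple version locates multiple common changes in near-linear time, with error control that holds for counts and for mixed data types.

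## 1 Introduction

Pooling evidence across variates can reveal changes that are invisible in any single series. When there is only one changepoint, the gain is well understood. A dense change in $d$ variates is detectable once its energy, the squared norm of the jump multiplied by the segment length, is of order $\sqrt d$. A different regime begins when fewer than about $\sqrt d$ variates are affected (Enikeeva and Harchaoui, 2019; Liu, Gao and Samworth, 2021).

In applications, each variate often has changes of its own. It is then already known that something changes, and the useful question is whether many variates change *together*. We study this question with the local changes placed in the null hypothesis. They may be enormous or far too small to detect. We require only that they do not concentrate in time.

We obtain matching non-asymptotic upper and lower bounds. Local changes can alter the detection boundary by a power of $d$, and the power depends on whether a variate can change twice. We also show that the usual way of aggregating evidence loses a further power of $d$, and we give a procedure for multiple common changes that avoids this loss.

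## 2 Local and Global Changes in the Terrorism Data

Our question comes from Tickle, Eckley and Fearnhead (2020), who apply their SUBSET method to monthly counts of terrorist events in twelve regions. They estimate 24 changepoints. One of these, in January 1998, affects eight regions and coincides with a change in data collection. None of the others affects more than five. The authors conclude that changes in terrorism are mostly localised.

Three features of their study suggest that global and local changes may be hard to separate. They find staggered regional changes around the end of the Cold War. They need a post-processing step because nearby changes mask one another. Their simulations also include a "surge", in which one variate changes twice in quick succession.

It is therefore natural to ask when staggered local changes can imitate a global one, and whether surges improve the imitation. We answer both questions for large panels. Our results are theoretical, and we do not reanalyse the data.

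## 3 Background

The theory of a single high-dimensional change takes constancy of every variate as its null hypothesis. See, in addition to the papers above, Xiang and Gao (2024).

For multiple changes, Pilliat, Carpentier and Verzelen (2023) detect an $s$-sparse jump $\boldsymbol\Delta$ when
$$
r\|\boldsymbol\Delta\|^2\gtrsim s\log\big(1+\sqrt{dx}/s\big)+x .
$$
Here $x$ is a logarithmic factor, and $r$ is the distance to the nearest change in *any* variate. This condition is optimal for their aim of separating each change from its neighbours. The guarantees of Moen, Glad and Tveten (2024) and Maeng, Wang and Fryzlewicz (2026) use the same notion of spacing. With $d$ evenly spaced local changes, the condition asks a dense change to have energy of order $d^{3/2}$ over the whole series.

Econometric tests for common breaks address the reverse of our problem, taking simultaneity as the null (Oka and Perron, 2018; Jiang and Kurozumi, 2021; arXiv:2612.24098). We know of no earlier minimax analysis under a null of local changes.

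Several of our tools have precedents. Wang and Samworth (2018) estimate the direction of a change from one part of the data and project another part onto it. Duality with polynomial approximation is a standard source of least favourable priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Carpentier and Verzelen (2019) use moment matching under a null of sparse, unbounded means. Our lower bound applies this duality at every time scale, with a degree that grows with the scale.

To set up the problem, let
$$
y_{i,t}=\mu_{i,t}+\epsilon_{i,t},\qquad i=1,\dots,d,\quad t=1,\dots,n, \tag{1}
$$
with independent standard Gaussian noise. The rows $\mu_i$ may be fixed or random. They are independent of each other and of the noise. Variate $i$ *changes at* $t$ if $\mu_{i,t}\ne\mu_{i,t+1}$.

A collection of changes $(i,t)$ is **scattered** if, for every interval of times $I$,
$$
\mathbb E\,\#\{\text{changes }(i,t)\text{ in the collection with }t\in I\}\le q+\lambda|I|. \tag{2}
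$$
The parameters $\lambda$ and $q$ specify what counts as local. For example, fixed single-variate changes at least $1/\lambda$ apart satisfy (2) with $q=1$. One uniformly placed change per variate satisfies it with $q=0$ and $\lambda=d/(n-1)$. Nothing is assumed about the sizes of the changes.

We first take $n=2\ell$ and test for a common change at $\tau=\ell$. Each variate has at most $\kappa\in\{1,2,\dots,\infty\}$ changes, and we put
$$k=\min(\kappa,2).$$
The hypotheses are as follows.

- $\mathcal H_0$: the collection of all changes is scattered.
- $\mathcal H_1$: the expected number of *affected* variates is at least $s$, and the changes of the other variates are scattered. A variate is affected if its only change is at $\tau$ and has absolute size at least $\Delta$.

Tests have level $e^{-x}$. Until Section 4.4 we assume
$$
2\le x\le s\le d/2,\qquad 0<\lambda\le x,\qquad 0\le q\le x,\qquad \ell\ge 8\log d. \tag{3}
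$$
We write
$$a=\ell\Delta^2,\qquad N=\lambda\ell .$$
Thus $sa$ is the energy of the common change, and $N$ measures the number of local changes. The letters $c$ and $C$ denote positive absolute constants that may vary from line to line.

## 4 The Sign-Agreement Test

### 4.1 Detecting a Single Common Changepoint

For integers $0\le u<v\le\ell$, define the contrast
$$
W_i(u,v)=\frac1{\sqrt{2(v-u)}}\sum_{j=u+1}^{v}\big(y_{i,\tau+j}-y_{i,\tau+1-j}\big).
$$
Choose powers of two $1\le h\le r\le\ell/2$, and set
$$
\eta=h/r,\qquad X_i=W_i(0,h),\qquad Z_i=W_i(r,2r).
$$
The outer contrast $Z_i$ predicts the direction in which variate $i$ jumps. The inner contrast $X_i$ checks this prediction on a short window, which contains few local changes.

For sparse changes we also screen the variates. Let $J\ge0$ be the largest integer with $2^{J+1}r\le\ell$. Variate $i$ *passes* if
$$
|W_i(2^jr,2^{j+1}r)|\ge2^{j/2}\quad\text{for } j=1,\dots,J .
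$$
Its weight is $w_i=\operatorname{sign}(Z_i)\,\omega_k(|Z_i|)\,\mathbb 1\{i\text{ passes}\}$, where
$$
\omega_1(u)=\max\{(1+u)^{-1},\sqrt\eta\},\qquad \omega_2(u)=1 .
$$
The function $\omega_1$ discounts variates with large jumps. Finally, put
$$
T=\sum_{i=1}^d w_i\operatorname{sign}(X_i),\qquad Q=\sum_{i=1}^dw_i^2,\qquad B=3\eta^{1-k/2}(q+2\lambda h).
$$
We reject $\mathcal H_0$ if
$$
T>2\sqrt{xQ}+2B+2x. \tag{4}
$$

### 4.2 Theory for a Change in Mean

Define
$$
\Gamma=\frac{(dx)^{1/2}+(N^kdx)^{1/(k+2)}}{s},
$$
$$
\rho_k=\log(1+\Gamma)+N\min\left\{\Big(\frac{x}{s^{k+2}}\Big)^{1/(k+1)},\ \Big(\frac{dx}{s^{k+2}}\Big)^{1/k}\right\}.
$$
Our first result bounds both error probabilities of the test.

**Theorem 4.1.** *For every $(h,r)$, the test (4) has level $e^{-x}$ under $\mathcal H_0$. There is an absolute constant $C_1$ such that, if $s\ge C_1x$ and $a\ge C_1\rho_k$, then some deterministic choice of $(h,r)$ gives power at least $1-e^{-x}$ throughout $\mathcal H_1$.*

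**Proof**: Given in Section B.

There are at most $(\log_2\ell)^2$ pairs $(h,r)$. Trying all of them, with $x$ increased by $2\log\log_2\ell$, removes the need to know $s$ or $\Delta$.

Our second result shows that no test does better.

**Theorem 4.2.** *There is an absolute constant $c_1>0$ such that, if $a\le c_1\rho_k$, every test of level $e^{-x}$ under $\mathcal H_0$ has power at most $1/2$ at some member of $\mathcal H_1$. If $q=x\ge8\log n$ and $s\le d/4$, the same holds, with $2/3$ in place of $1/2$, when both hypotheses are restricted to fixed means.*

**Proof**: Given in Section B.

The critical energy is therefore of order $s\rho_k$. Table 1 gives its value when there is about one local change per variate.

| Local changes | Critical energy | Sparse/dense boundary |
|---|---|---|
| None (classical) | $s\log(1+d^{1/2}/s)$ | $s\asymp d^{1/2}$ |
| $\kappa=1$ | $\max\{d^{2/3},\ d\,s^{-1/2}\}$ | $s\asymp d^{2/3}$ |
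| $2\le\kappa\le\infty$ | $\max\{d^{3/4},\ d\,s^{-1/3}\}$ | $s\asymp d^{3/4}$ |

*Table 1: Orders of magnitude for $N\asymp d$, fixed $x$ and $C_1x\le s\le d/2$.*

In this setting a sparse common change needs more energy than a dense one, which reverses the classical ordering. For general $N$ and $s\ge\sqrt{dx}$, the classical rate survives exactly when $N\lesssim\sqrt{dx}$.

The exponents have a simple informal explanation. When $a\le1$ and $r\asymp\ell$, the common change contributes about $sa\sqrt\eta$ to $T$, against noise of order $\sqrt{dx}$. About $N\eta$ local changes fall in the inner window.

A surge can determine the inner sign without showing in the outer contrast, so the bias can be of order $N\eta$. A single jump large enough to determine the inner sign is also visible in $Z_i$, and discounting it reduces the bias to $N\eta^{3/2}$. Balancing bias against noise gives the exponents $3/4$ and $2/3$ respectively.

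### 4.3 Relationship to Tests that Aggregate CUSUM Statistics

Fix a window of consecutive observations and a split point within it. Let $D_i$ be the corresponding likelihood ratio statistic, or squared CUSUM statistic, for variate $i$.

The SUBSET statistic is non-decreasing in each $D_i$. So are the Mean, Max and Bin-Weight statistics discussed by Tickle et al. (2020), the statistics of Enikeeva and Harchaoui (2019), and trimmed or capped versions of all of these. Recalibrating such a statistic cannot produce the rates in Table 1.

**Proposition 4.3.** *Let $s$ be an integer with $sa\le4N$. Suppose that $s$ variates jump by $\pm\Delta$ at $\tau$ and that there are no other changes. Then the power of any test that is non-decreasing in each of $D_1,\dots,D_d$ is at most its size under $\mathcal H_0$.*

**Proof**: Given in Section B.

It follows that a Bonferroni combination of such tests, over any family of windows and split points chosen independently of the data, has power at most its nominal level. When $N\asymp d$, these tests need energy of order $d$.

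### 4.4 Multiple Common Changepoints

For dense changes, the screen and the discounting can be dropped. This gives a procedure that needs neither Gaussian noise nor variance estimates.

Let $W_i^t$ be the contrast of Section 4.1 centred at $t$, and take $\operatorname{sign}(0)=0$. For all $t$, and all powers of two $h\le r$ with $2r\le\min(t,n-t)$, compute
$$
S_t(h,r)=\sum_{i=1}^d\operatorname{sign}W_i^t(0,h)\,\operatorname{sign}W_i^t(r,2r).
$$
We *flag* the open interval $(t-h,t+h)$ if $S_t(h,r)>q+2\lambda h+\sqrt{2dx}$. With cumulative sums, the total cost is $O(dn\log^2n)$. As in Fryzlewicz (2024), the output is a family of intervals with a simultaneous guarantee. Here the guarantee is that each interval contains a *common* change.

**Theorem 4.4.** *Let $\mathcal T$ be a fixed set of common changepoints, and let the variates be independent.*

*(a) Suppose that, given its segments and their distributions, each variate is independent over time and identically distributed within segments. Suppose also that the changes at times outside $\mathcal T$ are scattered. Then, with probability at least $1-n(\log_2n)^2e^{-x}$, every flagged interval contains a point of $\mathcal T$.*

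*(b) Suppose that $\max(q,\lambda)\le x\le d$ and $y_{i,t}=f_{i,t}+g_{i,t}+\epsilon_{i,t}$, where*

- *$f_i$ is fixed and changes only on $\mathcal T$;*
- *the changes of the $g_i$ are scattered, and $g_i$ has the same law as $-g_i$;*
- *the noise in variate $i$ is i.i.d., independent of $g_i$, with variance $\sigma_i^2\in(0,\infty)$.*

*Let $\tau\in\mathcal T$, and let $r$ be a power of two such that $\tau$ is at distance at least $2r$ from $0$, $n$ and the rest of $\mathcal T$. Let $\Delta_i$ be the jump of $f_i$ at $\tau$, and let $p_i$ be the probability that $g_i$ has no change in $(\tau-2r,\tau+2r)$. There is an absolute constant $C$ such that, if*
$$
\mathcal E:=\sum_{i=1}^dp_i\min\{1,r\Delta_i^2/\sigma_i^2\}\ge C\big\{(dx)^{1/2}+(\lambda^2r^2dx)^{1/4}\big\},
$$
*then, with probability at least $1-e^{-x}$, an interval $(\tau-h,\tau+h)$ with $h\le\max\{1,Crdx/\mathcal E^2\}$ is flagged.*

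**Proof**: Given in Section B.

Part (a) covers negative binomial counts with unknown over-dispersion, and panels of mixed type. In part (b), a variate may take part in both common and local changes, and the common jumps may differ in size. When $r\asymp\ell$, the condition on $\mathcal E$ has the order of $s\Gamma$ with $k=2$. This is the critical energy in the dense regime $\Gamma\le1$.

## 5 Conclusions

We have found the minimax rate for detecting a common change against a null of scattered local changes. Staggered local changes can imitate a common change that would otherwise be easy to detect. A second change per variate improves the imitation by a power of $d$, and further changes do not improve it.

Some limitations remain. The user must supply $\lambda$ and $q$, the variates must be independent, and the constants have not been optimised. Our lower bound concerns a specified location at an arbitrary level. It does not show that the choice $x\asymp\log n$, which the scan in Section 4.4 uses, is necessary when the location is unknown.

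---

# Supplementary Material

## A Preliminary Lemmas

Throughout, $z=\min(1,a)$. We use Hoeffding's and Bernstein's inequalities, together with the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Y\le e^{2\mathbb EY}$, so
$$
\mathbb P(Y>2\mathbb EY+t)\le e^{-t}. \tag{5}
$$

The first two lemmas concern the test. Let $\xi_i=\mathbb E(\operatorname{sign}X_i\mid\mu_i)$. Let $\mathcal U$ be the set of unaffected variates under $\mathcal H_1$, and the set of all variates under $\mathcal H_0$. The variables $X_i$, $Z_i$ and the screening contrasts use disjoint observations. Given $\mu_i$, they are therefore independent Gaussians with unit variance.

**Lemma A.1.** *Under either hypothesis,*
$$
\mathbb E\sum_{i\in\mathcal U}|w_i\xi_i|\le B,\qquad 
\mathbb E\sum_{i\in\mathcal U}w_i^2\le CV_0,
$$
*where $V_0=\min\{d,\ x+\lambda r+de^{-\ell/(8r)}\}$.*

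**Lemma A.2.** *Suppose that $J=0$ or $r\Delta^2\ge8$. Then every affected variate satisfies*
$$\mathbb E(w_i\operatorname{sign}X_i\mid\mu_i)\ge c\min(1,r\Delta^2)\sqrt\eta .$$

**Proof of Lemma A.1**: We have $\xi_i=0$ unless variate $i$ changes in $(\tau-h,\tau+h)$. The expected number of such $i\in\mathcal U$ is at most $q+2\lambda h$. Since $|w_i\xi_i|\le1$, this proves the first claim for $k=2$.

For $k=1$, that change is the only one in the variate. Put $\theta=\mathbb E(Z_i\mid\mu_i)$. Then $|\mathbb E(X_i\mid\mu_i)|\le|\theta|\sqrt\eta$, so $|\xi_i|\le\min(1,|\theta|\sqrt\eta)$. Using $|\theta|\le|Z_i|+|Z_i-\theta|$,
$$
\mathbb E(|w_i\xi_i|\mid\mu_i)\le\sqrt\eta\;\mathbb E\Big(\frac{|\theta|}{1+|Z_i|}\,\Big|\,\mu_i\Big)+\sqrt\eta\le3\sqrt\eta .
$$
This gives the first claim for $k=1$.

For the second claim, let $j_i$ be the largest $j\in\{1,\dots,J\}$ such that variate $i$ has no change at distance less than $2^{j+1}r$ from $\tau$. Set $j_i=0$ if there is no such $j$. By the Gaussian tail bound, the conditional probability that $i$ passes is at most $2\exp(-2^{j_i-1})$.

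For $j<J$, (2) bounds the expected number of $i\in\mathcal U$ with $j_i=j$ by $q+2^{j+3}\lambda r$. Also $2^{J-1}>\ell/(8r)$. Summing over $j$, the expected number of $i\in\mathcal U$ that pass is at most $C(q+\lambda r)+2de^{-\ell/(8r)}$. It is also at most $d$. $\square$

**Proof of Lemma A.2**: By symmetry we may take the jump to be positive. Then $\theta=\mathbb E(Z_i\mid\mu_i)\ge\Delta\sqrt{r/2}$.

If $J\ge1$, then $\theta\ge2$ and the $j$th screening contrast has mean $2^{j/2}\theta$. The variate therefore fails with probability at most $\frac12\sum_{j\ge1}\exp(-2^{j-1})<\frac12$. If $J=0$, it always passes.

Since $X_i$ has mean $\theta\sqrt\eta$, we have $\xi_i\ge c\min(1,\theta\sqrt\eta)$. With $\varphi$ the standard normal density,
$$
\mathbb E\{\operatorname{sign}(Z_i)\omega_k(|Z_i|)\mid\mu_i\}
=\int_0^\infty\omega_k(u)\varphi(u-\theta)(1-e^{-2u\theta})\,du .
$$
Restricting the integral to $[\theta+1,\theta+2]$ bounds it below by $c\min(1,\theta)\max\{(3+\theta)^{-1},\sqrt\eta\}$.

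The required expectation is the product of this integral, $\xi_i$ and the probability of passing. It is at least $c\theta^2\sqrt\eta$ when $\theta\le1$. It is at least $c\sqrt\eta$ both when $1<\theta\le\eta^{-1/2}$ and when $\theta>\eta^{-1/2}$. $\square$

The next two lemmas construct local changes that imitate a common one. For $f\in\mathbb C^n$, let
$$
L_f(y)=\exp\Big(\sum_tf_ty_t-\tfrac12\sum_tf_t^2\Big).
$$
Write $|f|$ for the Hermitian norm, and $\|\cdot\|$ for the $L^2$ norm under the standard Gaussian law on $\mathbb R^n$. The map $f\mapsto L_f$ is holomorphic into $L^2$, and $\|L_f\|=e^{|f|^2/2}$. Cauchy's estimate on circles of radius one gives
$$
\|L_f-L_g\|\le e^{2R^2}|f-g|\qquad\text{if } |f|,|g|\le R\text{ and }R\ge1. \tag{6}
$$
For $0\le u\le\ell$, let $\mathbf 1_u$ be the vector with entries $\mathbb 1\{t>\tau+u\}$. Thus $\mathbf 1_\ell=0$ and $|\mathbf 1_u-\mathbf 1_v|^2=|u-v|$. We write $\delta_f$ for the point mass at $f$.

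**Lemma A.3.** *Let $\zeta_0\in[0,1]$, and let $p\ge1$ be an integer. There is a finitely supported signed measure $m$ on $[0,1]$, with total mass zero and total variation at most $2\zeta_0p^2$, such that*
$$
\Big\|F(\zeta_0)-F(0)-\int F\,dm\Big\|\le\zeta_0p^24^{-p}\sup_{|\zeta|\le4}\|F(\zeta)\|
$$
*for every entire function $F$ with values in a Hilbert space.*

**Lemma A.4.** *Let $1\le h\le r\le\ell$ be integers, and put $\eta=h/r$ and $b=\max(1,r\Delta^2)$. Consider either of the following settings.*

- *(S) $r\Delta^2\ge1$, $\gamma=\delta_{\Delta\mathbf 1_0}$, and $f_0\in\mathbb R^n$ satisfies $|f_0-\Delta\mathbf 1_r|^2\le b$.*
- *(W) $a<1$, $r=\ell$, $\gamma$ is uniform on $\{\pm\Delta\mathbf 1_0\}$, and $f_0=0$.*

*There is a finitely supported signed measure $\nu$, on real signals with at most $k$ changes and no change at $\tau$, such that:*

1. *$\nu$ has total mass one, and its negative part has mass at most $1/2$;*
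2. *$|\nu|\{f:f\text{ changes at }t\}\le Cz\eta^{-1/k}/r$ for every $t$;*
3. *$\big\|\int L_{f-f_0}\,d(\gamma-\nu)(f)\big\|\le e^{Cb}z\sqrt\eta$.*

**Proof of Lemma A.3**: Markov's polynomial inequality states that $\sup_{[0,1]}|P'|\le2p^2\sup_{[0,1]}|P|$ for real polynomials of degree at most $p$. On this space, the functional $P\mapsto P(\zeta_0)-P(0)$ therefore has norm at most $2\zeta_0p^2$.

The dual unit ball is the convex hull of the signed point evaluations. Hence the functional is represented by a finitely supported $m$ with total variation at most $2\zeta_0p^2$. Taking $P=1$ shows that $m$ has mass zero.

The Taylor terms of $F$ up to degree $p$ contribute no error. The coefficient of degree $j$ has norm at most $4^{-j}\sup_{|\zeta|\le4}\|F(\zeta)\|$, and
$$\sum_{j>p}4^{-j}(\zeta_0^j+2\zeta_0p^2)\le\zeta_0p^24^{-p}.\qquad\square$$

**Proof of Lemma A.4**: We write $\gamma$ as a telescoping sum over time scales. We then replace each term by a measure of smaller mass, carried by larger jumps. By the *error* in replacing one measure by another, we mean the norm of the integral of $L_{f-f_0}$ against their difference.

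*Step 1: decomposition by scale.* Put $h_j=\min(2^jh,r)$ for $j=0,\dots,j_1$, where $j_1$ is the first index with $h_{j_1}=r$. Let the $U_j$ be independent and uniform on $\{1,\dots,h_j\}$. In (S), set $j_2=j_1$. In (W), set $j_2=j_1+1$ and $U_{j_2}=h_{j_2}=\ell$.

Let $\gamma_j$ be the law of $\Delta\mathbf 1_{U_j}$, multiplied in (W) by an independent random sign. For any $j_*\le j_2$,
$$
\gamma=(\gamma-\gamma_0)+\sum_{j<j_*}(\gamma_j-\gamma_{j+1})+\gamma_{j_*}. \tag{7}
$$

In (W), define the entire function
$$
F_{u,v}(\zeta)=\tfrac12\sum_{\pm}\Big(L_{\pm\sqrt{\zeta/\ell}\,\mathbf 1_u}-L_{\pm\sqrt{\zeta/\ell}\,\mathbf 1_v}\Big).
$$
It vanishes at zero. By (6), its norm on $|\zeta|\le4$ is at most $C\sqrt{|u-v|/\ell}$. Cauchy's estimates then give $\|F_{0,U_0}(a)\|\le Ca\sqrt\eta$. Thus dropping $\gamma-\gamma_0$ from (7) has error at most $e^{Cb}z\sqrt\eta$. In (S), the same bound follows directly from (6) with $R=2\sqrt b$.

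Now fix $j<j_2$, and put
$$p=j+1,\qquad \eta_j=h_{j+1}/r\le\min(1,2^p\eta).$$
In Steps 2 and 3 we condition on $(U_j,U_{j+1})=(u,v)$, so that $|u-v|\le r\eta_j$.

*Step 2: fewer, larger steps.* In (W), the conditional version of $\gamma_j-\gamma_{j+1}$ integrates $L_f$ to $F_{u,v}(a)$. Apply Lemma A.3 with $\zeta_0=a$. This replaces the measure by a linear combination of differences
$$
\delta_{D\mathbf 1_u}-\delta_{D\mathbf 1_v},\qquad rD^2\le b, \tag{8}
$$
whose absolute coefficients sum to at most $2zp^2$. The error is at most $Czp^24^{-p}\sqrt{\eta_j}$. In (S), the measure is already of the form (8) with $D=\Delta$, so the same bounds hold.

*Step 3: surges, for $k=2$ only.* For each difference (8), put
$$
f_\zeta=D\mathbf 1_v+\zeta D\eta_j^{-1/2}(\mathbf 1_u-\mathbf 1_v).
$$
This signal can change only at $\tau+u$ and $\tau+v$. It equals $D\mathbf 1_v$ at $\zeta=0$ and $D\mathbf 1_u$ at $\zeta=\sqrt{\eta_j}$. Its distance from the reference signal $f_0$ of the lemma is at most $6\sqrt b$ for $|\zeta|\le4$.

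Apply Lemma A.3 to $\zeta\mapsto L_{f_\zeta-f_0}$ with $\zeta_0=\sqrt{\eta_j}$. This replaces (8) by a measure on $\{f_\zeta:0\le\zeta\le1\}$ with mass zero and total variation at most $2p^2\sqrt{\eta_j}$. The error is at most $e^{18b}p^24^{-p}\sqrt{\eta_j}$.

*Step 4: summing over scales.* Average the result over $(u,v)$, and call it $\nu_j$. This measure has mass zero. Conditionally on $(u,v)$, its total variation is at most
$$
\psi_j=4zp^4\eta_j^{(k-1)/2}.
$$
Its changes can occur only at $\tau+U_j$ and $\tau+U_{j+1}$, and the value $U=\ell$ produces no change. Hence $|\nu_j|\{f\text{ changes at }t\}\le2\psi_j/h_j$. Since $h_j\ge2^{j-1}h$,
$$
\sum_{j<j_2}\frac{\psi_j}{h_j}\le\frac{Cz\eta^{(k-1)/2}}{h}\sum_{p\ge1}p^42^{-p/2}\le\frac{Cz\eta^{-1/k}}r. \tag{9}
$$
The errors in replacing $\gamma_j-\gamma_{j+1}$ by $\nu_j$ sum to at most
$$
e^{Cb}z\sum_{p\ge1}p^44^{-p}\sqrt{2^p\eta}\le e^{Cb}z\sqrt\eta .
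$$

Let $j_*\le j_2$ be the largest index with $\sum_{j<j_*}\psi_j\le1$, and define
$$\nu=\sum_{j<j_*}\nu_j+\gamma_{j_*}.$$
The sum has mass zero and total variation at most one, which gives property 1. Property 3 follows from (7) and the error bounds above.

For property 2, it remains to consider $\gamma_{j_*}$. If $j_*<j_2$, then $\sum_{j\le j_*}\psi_j>1$. Its probability of a change at $t$ is then at most $1/h_{j_*}\le\sum_{j\le j_*}\psi_j/h_j$, and (9) applies. If $j_*=j_2$, this probability is at most $1/r$ in (S), where $z=1$, and is zero in (W). $\square$

## B Proofs of Main Results

**Proof of Theorem 4.1**:

*Level.* Condition on the means and the weights. Hoeffding's inequality gives $T\le\sum_iw_i\xi_i+2\sqrt{xQ}$, except with probability $e^{-2x}$. By Lemma A.1 and (5), $\sum_i|w_i\xi_i|\le2B+2x$, except with probability $e^{-2x}$. The size is thus at most $2e^{-2x}\le e^{-x}$.

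*A sufficient condition for power.* Let $r$ be the smallest power of two with $r\Delta^2\ge8$. If this exceeds $\ell/2$, take instead the largest power of two not exceeding $\ell/2$, in which case $J=0$. Lemma A.2 applies, and $\min(1,r\Delta^2)\ge z/4$.

Either $r=1$ or $r<16\ell/a$. Put
$$M=\lambda r,\qquad M_0=N/a,\qquad d_1=de^{-a/128},\qquad V=s+V_0 .$$
Using (3), we obtain
$$
M\le\min(N,\,x+16M_0),\qquad x\le V\le\min\big[2d,\ C\{s+\min(d,M_0)+d_1\}\big]. \tag{10}
$$

Let $\bar s\ge s$ be the expected number of affected variates. Lemmas A.1 and A.2 give $\mathbb ET\ge c\bar sz\sqrt\eta-B$ and $\mathbb EQ\le C(\bar s/s)V$. The summands of $T$ are independent and bounded by one. By Bernstein's inequality and (5), with probability at least $1-2e^{-2x}$,
$$
T\ge\mathbb ET-C\big(\sqrt{x\mathbb EQ}+x\big),\qquad Q\le2\mathbb EQ+2x .
$$
Now $B\le3x+6M\eta^{1/2+1/k}$ for $k=1,2$. The test therefore rejects on this event if
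$$
sz\ge C_3\big\{M\eta^{1/k}+\sqrt{xV/\eta}\big\}, \tag{11}
$$
where $C_3$ is an absolute constant.

We claim that (11) holds for some $h$ whenever
$$
(sz+M)^kVx\le c_3(sz)^{k+2}, \tag{12}
$$
with $c_3$ small enough. Put $\eta_*=4C_3^2xV/(sz)^2$, which is at most one by (12). Let $h\ge1$ be the smallest power of two with $h/r\ge\eta_*$. The second term on the right of (11) is then at most $sz/2$.

If $h>1$, then $\eta<2\eta_*$, and (12) bounds the first term by $sz/2$. If $h=1$, then $\eta\le x/M$. In that case $M\eta^{1/k}$ is at most $x\le\sqrt{Vx}$ for $k=1$, and at most $\sqrt{Mx}\le(M^2Vx)^{1/4}$ for $k=2$. Again (12) suffices.

*Verification of (12).* The assumption $a\ge C_1\rho_k$ gives
$$
\Gamma\le(a/C_1)e^{a/C_1},\qquad M_0^k\min(d,M_0)\,x\le s^{k+2}/C_1. \tag{13}
$$
By the definition of $\Gamma$, we also have $dx\le(s\Gamma)^2$ and $N^kdx\le(s\Gamma)^{k+2}$.

If $a\le1$, the left side of (12) is at most $2(sa+N)^kdx\le C(sa)^{k+2}/C_1$.

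If $a>1$, then $z=1$ and $M_0\le N$. For $C_1\ge1024$, (13) implies $\Gamma^je^{-a/128}\le C/C_1$ for $j=2,3,4$. Hence
$$d_1x\le Cs^2/C_1,\qquad M_0^kd_1x\le Cs^{k+2}/C_1 .$$
By (10), the left side of (12) is at most $Cs^k(s+d_1)x$ when $M_0\le s$. It is at most $CM_0^k\{\min(d,M_0)+d_1\}x$ when $M_0>s$. Since $x\le s/C_1$, both bounds are at most $Cs^{k+2}/C_1$.

Taking $C_1$ large proves (12). $\square$

**Proof of Theorem 4.2**: Below, $C_2$ is an absolute constant determined by Lemma A.4. We then choose $c_2\in(0,1)$ small, and finally $c_1$ small.

*Step 1: choice of background.* We choose an integer $r$, a number $d'\in[2s,d]$ of active variates, and a background law $\beta$ on signals, with mean $f_0$. Put
$$b=\max(1,r\Delta^2),\qquad A=sze^{C_2b}.$$
Our choices will satisfy (S) or (W), together with the following conditions.

- (i) Every $f$ in the support of $\beta$ has at most one change, has none at $\tau$, and satisfies $|f-f_0|^2\le b$.
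- (ii) $d'\beta\{f\text{ changes at }t\}\le\lambda/2$ for all $t$.
- (iii) Either $A^2<d'x$ or $A^{k+2}\le c_2(\lambda r)^kd'x$.

Write $\rho_k=\log(1+\Gamma)+\rho'$. At least one of $a\le2c_1\log(1+\Gamma)$ and $a\le2c_1\rho'$ holds.

*Case 1: either $a\le2c_1\log(1+\Gamma)$, or both $a<1$ and $a\le2c_1\rho'$.* Take $r=\ell$, $d'=d$ and $\beta=\delta_0$. Setting (W) holds if $a<1$, and (S) holds otherwise. Conditions (i) and (ii) are immediate.

For (iii), it suffices to show that $ze^{C_2b}\le c_2\Gamma/2$. In the first situation, this follows for small $c_1$ from $\Gamma\ge e^{a/(2c_1)}-1$. In the second, $\rho'\le\Gamma^{(k+2)/k}$, so
$$a\le a^{k/(k+2)}\le(2c_1)^{1/3}\Gamma,$$
and it follows again.

*Case 2: $1\le a\le2c_1\rho'$.* With $M_0=N/a$, the definition of $\rho'$ and the inequality $x\le s$ give
$$
M_0\ge s/(2c_1),\qquad s^{k+2}\le2c_1M_0^k\min(d,M_0)\,x .
$$
In particular, $\Delta^2=\lambda/M_0\le1$. Take $r=\lceil\Delta^{-2}\rceil\le\ell$, so that $1\le r\Delta^2\le2$ and $\lambda r\ge M_0$. Take
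$$
d'=\min(d,\lfloor\lambda r/2\rfloor)\ge\max\{2s,\ \min(d,M_0)/4\}.
$$
Let $\beta$ be the law of $\Delta\mathbf 1_U$, with $U$ uniform on $\{1,\dots,r\}$. Then (S), (i) and (ii) hold. Moreover $A^{k+2}\le Cc_1(\lambda r)^kd'x$, which gives (iii).

*Step 2: choice of $\nu$.* If $A^2<d'x$, put $\nu=\beta$ and $\eta=1$. Properties 1 and 3 of Lemma A.4 still hold. Indeed, the norm in property 3 equals $(\cosh a-1)^{1/2}\le a$ in (W), and is at most $2e^{2b}$ in (S).

Otherwise, (iii) and $\lambda\le x\le\sqrt{d'x}$ give $d'x\le A^2\le r^{2k/(k+2)}d'x\le rd'x$. We may therefore take $h=\lfloor rd'x/A^2\rfloor\in[1,r]$ in Lemma A.4. Then $\eta\ge d'x/(2A^2)$. By property 2 and (iii),
$$
s\,|\nu|\{f\text{ changes at }t\}\le\frac{CA}{r}\Big(\frac{2A^2}{d'x}\Big)^{1/k}\le C(2c_2)^{1/k}\lambda\le\frac\lambda2 . \tag{14}
$$
When $\nu=\beta$, the left side of (14) is at most $\lambda/2$ by (ii). In both situations, $A^2\eta\le d'x$.

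*Step 3: the two priors.* Put $\alpha=s/d'\le1/2$. With $\nu^\pm$ the positive and negative parts of $\nu$, define
$$
\pi_0=\alpha\nu^++\alpha'\beta,\qquad \pi_1=\alpha\gamma+\alpha\nu^-+\alpha'\beta .
$$
By property 1, a single value $\alpha'\ge1/4$ makes both of these probability measures. Draw $d'$ rows independently from $\pi_0$ or from $\pi_1$, and set the remaining rows to zero.

By (ii) and (14), the changes that do not come from $\gamma$ are scattered, even with $q=0$. Under $\pi_1$, the expected number of affected variates is $s$. The two priors thus define members of $\mathcal H_0$ and $\mathcal H_1$.

Let $P_0$ and $P_1$ be the resulting laws of one active row, after subtracting $f_0$. Their densities with respect to the standard Gaussian law are $\int L_{f-f_0}\,d\pi_0$ and $\int L_{f-f_0}\,d\pi_1$. Since $f_0$ is the mean of $\beta$, Jensen's inequality and (i) show that the first density is at least $e^{-b/2}/4$ everywhere.

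We have $\pi_1-\pi_0=\alpha(\gamma-\nu)$. Property 3 therefore gives
$$
d'\,\mathrm{KL}(P_1\|P_0)\le d'\chi^2(P_1\|P_0)\le\frac{4e^{b/2}e^{2Cb}s^2z^2\eta}{d'}\le\frac{A^2\eta}{8d'}\le\frac x8,
$$
where the third inequality fixes $C_2$.

By the data-processing inequality, a test with size at most $e^{-x}$ and power above $1/2$ would force the left side to exceed $x/2-\log2\ge x/8$. This proves the first assertion.

*Step 4: fixed means.* Use the construction with $(\lambda/8,2s,x/8)$ in place of $(\lambda,s,x)$. This alters $\rho_k$ by at most a constant factor.

Each row has at most two changes. By (5) and a union bound over intervals, the realised local changes satisfy (2) with $q=x$, except with probability $n^2e^{-x/2}\le e^{-x/4}$. Under the alternative prior, at least $s$ variates are affected, except with probability $e^{-s/4}$.

A test of level $e^{-x}$ for fixed means thus has size at most $2e^{-x/4}\le e^{-x/8}$ under the null prior. Its average power under the alternative prior is then at most $1/2$. That prior gives probability at least $3/4$ to fixed members of $\mathcal H_1$, so the power at one of them is at most $2/3$. $\square$

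**Proof of Proposition 4.3**: Let the window contain $w\ge2$ observations. For an affected variate, $\sqrt{D_i}$ has the law of $|N(\theta,1)|$ with $\theta^2\le w\Delta^2/4$. Its density relative to that of $|N(0,1)|$ is $e^{-\theta^2/2}\cosh(\theta u)\ge e^{-\theta^2/2}$. The law of $D_i$ is therefore a mixture $(1-p)\chi_1^2+pR$ for some law $R$, where $p=1-e^{-\theta^2/2}\le w\Delta^2/8$.

Now give each of these $s$ variates, independently and with probability $p$, a single jump of size $H$ at a uniformly chosen split point of the window. Let there be no other changes. The expected number of changes at any one time is at most
$$sp/(w-1)\le s\Delta^2/4\le\lambda,$$
so this defines a member of $\mathcal H_0$.

Any two centred steps on the window have non-zero inner product. Hence $D_i\to\infty$ in probability as $H\to\infty$ for every variate that receives a jump. Couple the jump indicators with the mixture labels, and use the same $\chi^2_1$ variables elsewhere. With probability tending to one, the null vector $(D_i)$ dominates the alternative vector in every coordinate. Monotonicity of the test completes the proof. $\square$

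**Proof of Theorem 4.4**:

(a) Suppose that variate $i$ has no change in $(t-h,t+h)$. Given its segments and their distributions, the inner contrast is then symmetric and independent of the outer contrast. Its summand has conditional mean zero.

If the interval misses $\mathcal T$, it follows that $\mathbb ES_t(h,r)\le q+2\lambda h$. Hoeffding's inequality bounds the probability that $S_t(h,r)$ exceeds its threshold by $e^{-x}$. There are at most $n(\log_2n)^2$ triples $(t,h,r)$.

(b) Let $R$ and $R'$ be i.i.d. with unit variance, and put $\Psi(\theta)=\mathbb E\operatorname{sign}(\theta+R-R')$. This function is odd and non-decreasing.

For $0<\theta\le1$, Chebyshev's inequality shows that at most $5/\theta$ disjoint half-open intervals of length $\theta$ together carry mass at least $3/4$ under the law of $R$. By the Cauchy–Schwarz inequality, $R$ and $R'$ fall in the same one with probability at least $\theta/9$. Hence, for all $\theta\ge0$,
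$$
\Psi(\theta)\ge\mathbb P(|R-R'|<\theta)\ge\min(1,\theta)/9. \tag{15}
$$

Fix $i$, assume without loss of generality that $\Delta_i\ge0$, and put $\theta=\Delta_i\sqrt r/\sigma_i$. Condition on a realisation of $g_i$ with no change in $(\tau-h,\tau+h)$. The two signs are then independent. The mean of the inner sign does not depend on $g_i$, and by (15) it is at least $\min(1,\theta\sqrt\eta)/9$.

The outer sign has mean $\Psi(\theta+G)$, where $R$ is now a standardised sum of $r$ noise terms and $G$ is linear in $g_i$. Pairing $g_i$ with $-g_i$ gives $\Psi(\theta+G)+\Psi(\theta-G)\ge0$, so each such pair contributes non-negatively. With probability $p_i$, the signal $g_i$ is constant on the whole window, and then $G=0$.

Realisations with a change in the inner window contribute at least $-1$. Summing over $i$,
$$
\mathbb ES_\tau(h,r)\ge\mathcal E\sqrt\eta/81-(q+2\lambda h).
$$
By Hoeffding's inequality, the interval is flagged with probability at least $1-e^{-x}$ if
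$$
\mathcal E\ge C\big\{\lambda r\sqrt\eta+\sqrt{dx/\eta}\big\}.
$$
This is (11) with $k=2$ and $(sz,M,V)$ replaced by $(\mathcal E,\lambda r,d)$. The hypothesis on $\mathcal E$ gives the corresponding form of (12). The choice of $h$ made after (12) then satisfies this inequality, and has $h\le\max\{1,Crdx/\mathcal E^2\}$. $\square$
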